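# The Price of Relaxation: Worst-Case Feature Width for Certified Collaborative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, each of $M$ agents embeds its own view of an input, and a Fusion Center (FC) combines the embeddings. CoPur (Liu et al., 2022) handles missing and corrupted agents by relaxing a count of disagreeing agents to a sum of norms. We determine how wide the features must be, in the worst case, for this relaxation to succeed when the local extractors are *arbitrary* functions tuned to the data.

Suppose $m$ agents respond and $q$ of them are corrupted, with $1\le q\le (m-2)/2$. Suppose there are at most $N$ possible inputs, with $N\ge e^{CM}$ for an absolute constant $C$, and any two views determine the input. The counting objective then needs one number per agent. We prove that the worst-case width for the relaxation is
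$$\Theta\Big(1+\frac{\log N}{m\,I(q/m)}\Big),\qquad I(\beta)=\log\frac1{4\beta(1-\beta)}.$$
For infinite data sets and small corrupted fractions, we give bounds in terms of a condition number. We also construct a smooth curve of inputs on which counting corrects $\lfloor (M-3)/2\rfloor$ agents, while no features of finite width let the relaxation correct two.

## 1 Introduction

Collaborative inference combines sensors that see different aspects of one input. Each sensor, or agent, applies a local feature extractor and sends a short vector to the FC. Some agents may be silent, and others may send arbitrary vectors. CoPur (Liu et al., 2022) purifies the received message by searching for the legitimate feature vector that fits it best. Its ideal objective counts the agents that disagree. Its working objective sums the Euclidean norms of the disagreements.

Liu et al. prove that the relaxed objective recovers the features under a non-linear range space condition. They observe that almost half of the responding agents can be corrupted when all agents hold the same features. However, the range space condition is a property of the *features*, whereas redundancy is a property of the *data*. Since the extractors can be trained, one may hope that any sufficiently redundant data admit short features that satisfy the condition.

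This is true when every single view determines the input, because all agents can then compute the same real number. We show that it fails as soon as two views are needed. We address the following questions: *Can the choice of extractors make the relaxation as robust as counting? If so, how many numbers must each agent send?*

**Technical Contributions**:

- We prove a width lower bound that holds for all local extractors, with no continuity, precision or boundedness assumption. For large finite data sets in which any two views determine the input, we match it up to an absolute constant for every $1\le q\le(m-2)/2$.
- We treat data with $d$-dimensional views, any half of which determine the input with condition number $\kappa$. If all agents respond, $q\le cM$ for a small absolute constant $c$, and $\kappa\ge M/q$, then the worst-case width is $\Theta(d\log\kappa/\log(M/q))$.
- We give a smooth curve and an explicit cubic surface for which no finite width makes the relaxation as robust as counting.
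- We extend the lower bound to the prediction certificate for approximate AutoEncoders.

## 2 Robust collaborative inference with designed features

We fix the data model, the attacks and the two objectives. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $c,C>0$ are absolute constants that may differ between statements. Unmarked norms are Euclidean.

### 2.1 System setting

A *data set* $X$ is a set of inputs $x=(x_1,\dots,x_M)$, of which agent $i$ sees the view $x_i$. We call $X$ *$k$-determined* if two inputs that agree in $k$ views are equal.

Extractors of *width* $b$ are arbitrary maps $f_i$ from the views of agent $i$ to $\mathbb R^b$. They may depend on $X$. We write $F(x)=[f_1(x_1);\dots;f_M(x_M)]$.

### 2.2 Threat model

We use the combined attack, threat model C of Liu et al. The attacker chooses the set $\Omega$ of responding agents, with $|\Omega|=m$, and replaces up to $q$ of their blocks. The FC receives $h_\Omega$.

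If $X$ is $k$-determined, then distinct inputs differ in at least
$$r=m-k+1$$
of the responding views.

### 2.3 Inference procedures

Let $\mathcal L\supseteq F(X)$ be the set of vectors that the AutoEncoder reproduces exactly. The two objectives, Eqs. 4 and 5 of Liu et al., are
$$\min_{l\in\mathcal L}\ \sum_{i\in\Omega}\mathbb 1\{h_i\ne l_i\},\tag{1}$$
$$\min_{l\in\mathcal L}\ \sum_{i\in\Omega}\|h_i-l_i\|.\tag{2}$$
Our lower bounds hold for every such $\mathcal L$. Our positive statements use an ideal AutoEncoder whose range is $\mathcal L=F(X)$.

With injective extractors, Eq. 1 identifies the input whenever $2q<r$. For finite data, width one is therefore enough.

Eq. 2 is governed by the *margin*
$$\operatorname{mar}_{\Omega,q}(v)=\min_{S\subseteq\Omega,\ |S|=q}\Big(\sum_{i\in\Omega\setminus S}\|v_i\|-\sum_{i\in S}\|v_i\|\Big).$$
We call $F$ *$(m,q)$-certified* on $X$ if $\operatorname{mar}_{\Omega,q}(F(x)-F(x'))>0$ for all distinct $x,x'\in X$ and all $\Omega$ of size $m$. Equivalently, $F$ is injective and $F(X)$ satisfies the hypothesis of Theorem 2 of Liu et al. for each such $\Omega$.

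This condition is also necessary for Eq. 2 to identify every input. Suppose that the margin is at most zero and that $S$ attains it. On input $x$, the attacker sends the blocks of $F(x')$ on $S$. Then $F(x')$ costs no more than $F(x)$.

## 3 Theoretical analysis of the feature width

We begin with exact AutoEncoders and then turn to approximate ones. Proofs are in Section A of the supplemental material. On $(0,1/2)$, the function $I(\beta)=-\log(4\beta(1-\beta))$ is within constant factors of $(1-2\beta)^2\log(1/\beta)$, and
$$(1-2\beta)^2\le I(\beta)\le\log(1/\beta).$$

### 3.1 Noiseless case

The lower bound applies even if the features only have to separate two classes. Given binary labels on $X$, call $x$ *safe* if $\operatorname{mar}_{[m],q}(F(x)-F(x'))>0$ for every $x'\in X$ with the other label. If $F$ is certified, then every input is safe.

**Theorem 1. (Width lower bound for arbitrary extractors)** Let $2\le k\le M$ and $N\ge e^{CM}$ be integers, and put $n=\lceil N^{3/(2k)}\rceil$. There is a $k$-determined data set $X\subseteq[n]^M$, with binary labels and $N/2\le|X|\le N$, such that the following hold for all $m\le M$, all $1\le q<m/2$ and all extractors of width $b$.

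(a) If $b\le \dfrac{c\log N}{m\,I(q/m)}$, then some input is not safe.

(b) If $b\le \dfrac{c\log N}{m\log(m/q)}$, then at most a fraction $8N^{-1/(20m)}$ of the inputs are safe.

The proof is in Sections A.1–A.3. We first show that any fixed extractors give a random pair of inputs a non-positive margin with probability at least $e^{-Cm(bI(q/m)+1)}$. We then show that the extractors have too few degrees of freedom to avoid all such pairs in a random data set.

**Theorem 2. (Matching extractors for finite data)** Let $X$ be $k$-determined with $|X|\le N$, and let $1\le q<r/2$. There are extractors with values in the unit sphere and of width
$$b\le 2+\frac{C(\log N+M)}{r\,I(q/r)}$$
such that $\operatorname{mar}_{\Omega,q}(F(x)-F(x'))\ge1/\sqrt2$ for all distinct $x,x'\in X$ and all $\Omega$ of size $m$.

The proof is in Section A.4.

**Remark 1.** Take $k=2$, $1\le q\le(m-2)/2$ and $N\ge e^{CM}$. Since $m-1-2q\ge(m-2q)/2$, the values $I(q/(m-1))$ and $I(q/m)$ are comparable. Theorems 1 and 2 therefore give the formula in the abstract. Tolerating one corrupted agent already requires width of order $\log N/(m\log m)$. Tolerating a fraction $\frac12-\varepsilon$, with $\varepsilon\le\frac14$, requires width of order $\log N/(m\varepsilon^2)$.

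**Remark 2.** The size of $X$ alone does not force wide features. A real coordinate can store any finite amount of information, and the Gaussian linear models of Kekatos & Giannakis (2011) are certified at finite width despite having infinitely many inputs. Theorem 1 shows that redundancy without such structure does not let Eq. 2 exploit unlimited precision.

We now allow infinite data sets, including manifolds. Suppose that all views lie in a ball of diameter one in $\mathbb R^d$. We call $X$ *$(k,\kappa)$-determined* if, for all $x,x'\in X$ and every set $H$ of $k$ agents,
$$\max_{j\in[M]}\|x_j-x_j'\|\le\kappa\max_{i\in H}\|x_i-x_i'\|.$$

**Theorem 3. (Width and condition number)** Let $\kappa\ge4$.

(a) If $1\le q\le cr$, there is a continuous map $f:\mathbb R^d\to\mathbb R^b$ with
$$b\le Cd\Big(1+\frac{\log\kappa}{\log(r/q)}\Big)$$
such that the extractors $f_i=f$ are $(m,q)$-certified on every $(k,\kappa)$-determined data set. Moreover, $\operatorname{mar}_{\Omega,q}(v)\ge q\max_{i\in[M]}\|v_i\|$ for all $v=F(x)-F(x')$ and all $\Omega$ of size $m$.

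(b) If $2\le k\le M$ and $kd\log\kappa\ge CM$, there is a $(k,\kappa)$-determined data set on which, for $1\le q<m/2$, all $(m,q)$-certified extractors have width
$$b\ge \frac{c\,k\,d\log\kappa}{m\,I(q/m)}.$$

The proof is in Section A.5.

**Remark 3.** Take $m=M$, $k=\lceil M/2\rceil$, $q\le cM$ and $\kappa\ge M/q$, with $c$ small enough. The hypotheses of both parts then hold, and the worst-case width is $\Theta(d\log\kappa/\log(M/q))$.

Smoothness and low dimension cannot replace the bound on $\kappa$.

**Theorem 4. (No finite width for a smooth curve)** For every $M\ge7$ there is a $C^\infty$ embedding $\gamma:[0,1]\to\mathbb R^M$ whose image, with the coordinates as views, is 3-determined and admits no $(M,2)$-certified extractors of any finite width.

The proof is in Section A.6. On this curve, Eq. 1 applied to the raw scalar views corrects $\lfloor(M-3)/2\rfloor$ agents.

### 3.2 Noisy case

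Write $A=\mathcal D_\phi\circ\mathcal E_\psi$ for the AutoEncoder. Theorem 4 of Liu et al. bounds the recovery error by $\Delta$ under two hypotheses:

- **(H1)** $\sum_i\|[A(F(x))-F(x)]_i\|\le\delta$ for every input $x$.
- **(H2)** $\operatorname{mar}_{\Omega,q}(v)>2\delta$ for every difference $v$ of decoder outputs with $\|v\|>\Delta$.

The prediction at $x$ is then certified if the classifier is constant on the closed $\Delta$-ball around $A(F(x))$.

**Theorem 5. (Width lower bound for certified prediction)** Let $X$ be the labeled data set of Theorem 1, let $\Omega=[m]$, and let $1\le q<m/2$. Assume (H1) and (H2) for some $\delta,\Delta\ge0$, and assume that the classifier labels every $A(F(x))$ correctly. Then every input with a certified prediction is safe. Hence both parts of Theorem 1 hold with "safe" replaced by "certified".

The proof is in Section A.7.

**Remark 4.** The upper bounds also extend. For a decoder with range $F(X)$, Theorem 2 gives (H2) with $\Delta=0$ whenever $\delta\le1/3$. Theorem 3(a) gives (H2) with $\Delta=2\delta\sqrt M/q$.

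## 4 Related work and discussion

**Robust sensing with prescribed features.** Candès & Tao (2005) analyzed error correction by $\ell_1$ minimization. Dwork et al. (2007) found its threshold for Gaussian matrices, and Karmalkar & Price (2019) extended it to sparse signals. Stojnic (2009) and Kekatos & Giannakis (2011) studied sums of block norms for Gaussian models. Yi et al. (2018) gave necessary and sufficient recovery conditions for generative models. These works analyze a given feature map. Giloni et al. (2006) improve the breakdown point of $\ell_1$ regression by weighting observations, which amounts to choosing linear extractors of width one. We know of no earlier width lower bound for Eq. 2 that holds against all local extractors and separates it from Eq. 1.

**Dimension Reduction vs. Feature Purification.** Theorem 2 uses random unit vectors in the manner of Johnson & Lindenstrauss (1984). The $\varepsilon^{-2}$ lower bound resembles that of Larsen & Nelson (2017). Their embeddings must preserve a prescribed metric, whereas our extractors may choose any geometry, and an individual agent may collapse distinct views. Theorem 3(a) adapts the multiscale construction of Assouad (1983), with random Fourier features (Rahimi & Recht, 2007) at each scale. Bartal et al. (2011) use a similar combination for snowflake embeddings.

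**Repair and leakage.** A certified feature map lets the other agents approximate one agent's features from coarse versions of their own. This resembles low-bandwidth repair of codes (Guruswami & Wootters, 2017). Our hard data sets play a role similar to leakage-resilient secret sharing schemes (Benhamouda et al., 2018). In those settings messages have a bounded number of bits, while ours have unlimited precision.

**Proof techniques.** Counting real parameter choices by algebraic bounds is the method of Alon et al. (1985), and we use the bound of Warren (1968). Lemma 1 starts from the trace inequality behind the bound of Welch (1974).

## 5 An explicit example

The hard data sets above are random. Infinite width can also be forced by four simple polynomials. Take twelve agents in four groups of three. For $(x,y)\in[-1,1]^2$, let the groups see
$$x,\qquad y,\qquad x+y,\qquad x-y^3.$$
Any two of these values determine $(x,y)$, because $y^3$ and $y+y^3$ are strictly increasing. Distinct inputs therefore differ at nine or more agents, and Eq. 1 corrects four.

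**Theorem 6. (No finite width for a cubic surface)** This data set admits no $(12,4)$-certified extractors of any finite width.

The proof is in Section A.8.

## 6 Conclusions

For large finite data sets in which two views determine the input, we determined up to constants the worst-case width that makes CoPur's relaxation succeed. For smooth data, no finite width need suffice. These are worst-case results and do not predict the width needed on a particular data set. The upper bounds assume an ideal AutoEncoder and do not address computation. The sharp constants remain open, as does the analogue of Theorem 3 when $q$ approaches $r/2$.

## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- Y. Bartal, B. Recht, L. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. *SODA*, 2011.
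- F. Benhamouda, A. Degwekar, Y. Ishai, T. Rabin. On the local leakage resilience of linear secret sharing schemes. *CRYPTO*, 2018.
- E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.
- A. Giloni, J. Simonoff, B. Sengupta. Robust weighted LAD regression. *Comput. Statist. Data Anal.*, 2006.
- V. Guruswami, M. Wootters. Repairing Reed–Solomon codes. *IEEE Trans. Inf. Theory*, 2017.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*, 2019.
- V. Kekatos, G. Giannakis. From sparse signals to sparse residuals for robust sensing. *IEEE Trans. Signal Process.*, 2011.
- K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
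- J. Liu, C. Xie, O. Koyejo, B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- J. Yi, A. D. Le, T. Wang, X. Wu, W. Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

# Supplemental Material

## A Additional results and proofs

### A.1 A lower tail bound for distances

In any distribution, distances fall below their median with a probability that can be bounded from below. The size of the drop depends on the distribution, but its cost per unit does not.

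**Lemma 1.** Let $U,U'$ be i.i.d. and finitely supported in $\mathbb R^b$, and let $V=\|U-U'\|^2$ satisfy $\Pr(V\le1)\ge1/2$. If $0<\varepsilon\le1/8$ and $b\ge\varepsilon^{-2}$, then there is $\eta\in[\varepsilon,1]$ with
$$\Pr(V\le1-\eta)\ge e^{-128\varepsilon b\eta}.$$

*Proof.* Consider any finitely supported i.i.d. pair with covariance $\Sigma$. Centering and expanding the square give
$$\mathbb EV=2\operatorname{tr}\Sigma,\qquad \operatorname{Var}V=2\operatorname{Var}\|U-\mathbb EU\|^2+4\operatorname{tr}\Sigma^2\ge(\mathbb EV)^2/b.$$
Thus $\mathbb EV^2\ge(1+1/b)(\mathbb EV)^2$. By Jensen's inequality, this also holds for mixtures of i.i.d. pairs.

For $t>0$, reweight the law of $(U,U')$ by $e^{-tV}$. The result is such a mixture, because
$$e^{-t\|u-u'\|^2}=\Big(\frac{4t}\pi\Big)^{b/2}\int e^{-2t\|u-y\|^2}e^{-2t\|u'-y\|^2}\,dy.$$
Put $\varphi(t)=\log\mathbb Ee^{t(1-V)}$. The mean and variance of $V$ under the reweighted law are $1-\varphi'(t)$ and $\varphi''(t)$. Hence, on $[0,\infty)$,
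$$\varphi''\ge(1-\varphi')^2/b,\qquad \varphi(0)=0,\qquad\varphi\ge-\log2,\tag{3}$$
where the last bound uses $\Pr(V\le1)\ge1/2$.

Let $\tau=32\varepsilon b$, so that $\tau\varepsilon\ge32$. If the lemma fails, then $\Pr(1-V\ge\eta)<e^{-4\tau\eta}$ for all $\eta\in[\varepsilon,1]$. For $0\le t\le2\tau$ this gives
$$e^{\varphi(t)}\le e^{t\varepsilon}+\int_\varepsilon^1te^{(t-4\tau)\eta}\,d\eta\le e^{t\varepsilon}+1\le2e^{t\varepsilon}.\tag{4}$$

Suppose first that $\varphi'(\tau)\ge1/2$. By convexity, $\varphi(2\tau)\ge\tau/2-\log2$. Eq. 4 gives $\varphi(2\tau)\le\tau/4+\log2$, which is impossible because $\tau\ge256$.

Otherwise $\varphi'\le1/2$ on $[0,\tau]$, so $\varphi''\ge1/(4b)$ there. Then
$$\varphi(\tau)\ge2\varphi(\tau/2)-\varphi(0)+\frac{\tau^2}{16b}\ge2\tau\varepsilon-2\log2.$$
Eq. 4 now gives $\tau\varepsilon\le3\log2$, again a contradiction. □

### A.2 The margin of a random pair

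Fix maps $f_i:[n]\to\mathbb R^b$ for $i\in[m]$, and let $\beta=q/m$ with $1\le q<m/2$. For $x,x'\in[n]^m$, put $D_i=\|f_i(x_i)-f_i(x_i')\|$. Call the pair *bad* if $\sum_{i\in S}D_i\ge\sum_{i\notin S}D_i$ for some $S$ of size $q$. In this subsection, $x$ and $x'$ are independent and uniform.

**Lemma 2.** Let $K=(9/\beta)^b$ and $T\ge1$. Outside a set of $x$ of probability at most $2/T$,
$$\Pr(\text{bad}\mid x)\ge(2KT)^{-m}.$$

*Proof.* Let $\rho_i(\sigma)$ be the least radius for which the closed ball around $f_i(\sigma)$ contains the features of more than half of the symbols. Then $\Pr(D_i\ge\rho_i(x_i)\mid x)\ge1/2$.

Let $R_j$ be the $q$-th largest of the numbers $\rho_i(x_i)$ with $i\ne j$. It does not depend on $x_j$. Put $E_j=\{\sigma:\rho_j(\sigma)\le R_j\}$. Two majorities of symbols intersect, so $f_j(E_j)$ has diameter at most $2R_j$. By the volume bound for nets, $E_j$ can be partitioned into at most $(1+8/\beta)^b\le K$ cells whose images have diameter at most $\beta R_j$. Choose this partition as a function of $R_j$ alone.

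If $x_j$ lies in a cell of probability $\pi_j$, put $Y_j=1/(K\pi_j)$. If $x_j\notin E_j$, put $Y_j=0$. Conditioning on the other coordinates and summing over cells gives $\mathbb EY_j\le1$. By the AM–GM and Markov inequalities, with probability at least $1-2/T$,
$$\prod_j\max(1,Y_j)\le\Big(1+\frac1m\sum_jY_j\Big)^m\le T^m.$$

Fix such an $x$. Let $S$ index the $q$ largest values $\rho_i(x_i)$, and let $\rho$ be the least of these values. For $j\notin S$ we have $R_j=\rho$ and $x_j\in E_j$.

Require that $D_i\ge\rho$ for $i\in S$, and that $x_j'$ lies in the cell of $x_j$ for $j\notin S$. These events are independent given $x$, and their joint probability is at least $2^{-q}(KT)^{-m}$. When they all occur,
$$\sum_{j\notin S}D_j\le m\beta\rho=q\rho\le\sum_{i\in S}D_i.\qquad\square$$

**Lemma 3.** For an absolute constant $C_1$, we have $\Pr(\text{bad})\ge\exp\big(-C_1m(bI(\beta)+1)\big)$.

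*Proof.* If $1-2\beta\ge1/32$, apply Lemma 2 with $T=4$. In this range $\log(9/\beta)\le CI(\beta)$, which proves the claim.

Otherwise put $\varepsilon=4(1-2\beta)\le1/8$, and pad the features with zeros to width $b'=\max(b,\lceil\varepsilon^{-2}\rceil)$. Choose a median of each $D_i$. Let $S$ index the $q$ largest medians, and let $\rho$ be the least of them. Then $\Pr(D_i\ge\rho)\ge1/2$ for $i\in S$, and $\Pr(D_j\le\rho)\ge1/2$ for $j\notin S$.

If $\rho=0$, the pair is bad with probability at least $2^{-m}$. Otherwise rescale all features so that $\rho=1$.

For each $j\notin S$, take $\eta_j\in[\varepsilon,1]$ from Lemma 1. These numbers sum to at least $\varepsilon m/2=2(m-2q)$. Since $m-2q\ge1$, adding them one at a time yields a set $J$, disjoint from $S$, with
$$2(m-2q)\le\sum_{j\in J}\eta_j\le3(m-2q)=\tfrac34\varepsilon m.$$

Require $D_i\ge1$ on $S$, $D_j^2\le1-\eta_j$ on $J$, and $D_j\le1$ elsewhere. Since $\sqrt{1-\eta}\le1-\eta/2$, we get
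$$\sum_{j\notin S}D_j\le(m-q)-(m-2q)=q\le\sum_{i\in S}D_i.$$
By independence, this has probability at least $2^{-m}e^{-96\varepsilon^2b'm}$. Finally, $\varepsilon^2b'\le16bI(\beta)+2$. □

### A.3 Proof of Theorem 1

We use Warren's theorem in the following form. If $L\ge v$ real polynomials in $v$ variables have degree at most $D$, then the set on which none of them vanishes has at most $(4eDL/v)^v$ connected components.

*Proof.* Taking $C$ large ensures that $N$ is large, $M\le\log N$ and $2^M\le N^{0.1}$. Also, $2\le n\le2N^{3/4}$.

**The data.** Draw $N$ independent uniform samples from $[n]^M$, and label each by the parity of its index. Delete every sample that agrees with another in $k$ or more views. The expected number deleted is at most $2^MN^2n^{-k}\le N^{0.6}$. With probability at least $3/4$, at most $4N^{0.6}$ samples are deleted. The survivors then form a $k$-determined set $X$ of size at least $N/2$.

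**Counting extractors.** Fix $m$, $q$ and one of the two parts of the theorem. By padding with zeros, it suffices to treat the largest admissible width $b$, if there is one. Since $I(q/m)\ge m^{-2}$, we have $b\le m\log N$. Badness of a pair of samples refers to their first $m$ views.

The first $m$ extractors form a point of $\mathbb R^v$, where $v=nmb$. For distinct $x,x'\in[n]^m$, define
$$P_{x,x'}=\prod_{s\in\{\pm1\}^m}\ \sum_{i=1}^ms_iD_i.$$
This expression is even in each $D_i$, so it is a polynomial of degree at most $2^m$ in the features. It is nonzero when exactly one $D_i$ is nonzero, so it does not vanish identically.

Call the extractors *generic* if no $P_{x,x'}$ vanishes. On a connected component of the generic set, every factor $\sum_is_iD_i$ has constant sign. The set of bad pairs is therefore constant on it. Apply Warren's theorem, repeating polynomials if there are fewer than $v$. Generic extractors produce at most
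$$(4e\,2^mn^{2m})^{nmb}\le e^{N^{0.8}}\tag{5}$$
different sets of bad pairs.

Generic extractors are dense, and positive margins survive small perturbations. Hence the set of bad pairs of any extractors contains one of the sets counted in Eq. 5. It suffices to prove the conclusions for these sets. Fix one of them.

**Part (a).** For suitable $c$ and $C$, Lemma 3 gives $\Pr(\text{bad})\ge N^{-0.1}$. Split the samples into $\lfloor N/2\rfloor$ consecutive pairs, each containing both labels. By the Chernoff bound, at least $N^{0.9}/6$ of these pairs are bad, except with probability $e^{-N^{0.9}/24}$. This exceeds the number of deleted samples, so some bad pair survives.

**Part (b).** Apply Lemma 2 with $T=N^{1/(20m)}$. We have $\log(2K)\le6b\log(m/q)$, so $(2K)^m\le N^{1/20}$ when $c\le1/120$.

Call $x$ *exceptional* if $\Pr(\text{bad}\mid x)<N^{-0.1}$. Each sample is exceptional with probability at most $2/T$. Hence at most $4N/T$ samples are exceptional, except with probability $e^{-2N/(3T)}\le e^{-N^{0.9}/24}$.

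Condition on one non-exceptional sample. It forms bad pairs with at least $N^{0.9}/6$ samples of the other label, except with probability $e^{-N^{0.9}/24}$. One of these partners survives the deletion. If this holds for every non-exceptional sample, then only exceptional samples can be safe. They make up at most a fraction $8/T$ of $X$.

**Union bound.** The total probability of the Chernoff failures is at most
$$2M^2e^{N^{0.8}}(N+1)e^{-N^{0.9}/24}<1/4.$$
Some outcome therefore has all the required properties. □

### A.4 Proof of Theorem 2

*Proof.* Let $\beta=q/r$ and $b\ge2$. Choose all values $f_i(\sigma)$ independently and uniformly from the unit sphere. Fix $\Omega$ and distinct $x,x'$. They differ in $r'\ge r$ responding views. On those views the distances $D_i$ are independent, and on the other responding views they vanish.

**Case $\beta\ge1/100$.** On the differing views, put $\xi_i=\langle f_i(x_i),f_i(x_i')\rangle$. Then $|D_i-\sqrt2|\le\sqrt2|\xi_i|$, so the margin is at least $\sqrt2\,(r'-2q-\sum_i|\xi_i|)$.

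A coordinate of a uniform unit vector satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(2b)}$. A Chernoff bound and a union bound over signs give
$$\Pr\Big(\sum_i|\xi_i|\ge\frac{r'-2q}2\Big)\le2^Me^{-b(r'-2q)^2/(8r')}\le2^Me^{-br(1-2\beta)^2/8}.$$
Outside this event, the margin is at least $(r'-2q)/\sqrt2\ge1/\sqrt2$.

**Case $\beta<1/100$.** The standard spherical cap estimate gives $\Pr(D_i\le t)\le t^{b-1}$ for $t\le1$. Fix $r$ differing views. At least half of them have $D_i>10\beta$, except with probability
$$2^r(10\beta)^{(b-1)r/2}\le2^M\beta^{br/8}.$$
In that case $\sum_iD_i\ge5q$. Since every $D_i\le2$, the margin is at least $5q-4q\ge1$.

In both cases the failure probability is at most $2^Me^{-cbrI(\beta)}$. A union bound over at most $N^22^M$ choices of $(x,x',\Omega)$ completes the proof. □

### A.5 Proof of Theorem 3

*Proof of (a).* Put $w=(18q/r)^{1/3}$, and choose $c$ so that $w\le1/576$. Let
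$$\Lambda=\max(\kappa,w^{-5}),\qquad \ell=\Big\lceil\frac{12d\log\Lambda}{\log(1/w)}\Big\rceil\ge d.$$

**One scale.** Let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $\mathbb R^d$. Define
$$\psi(u)=\ell^{-1/2}\big(e^{\mathrm i\langle g_a,u\rangle}\big)_{a\le\ell}\in\mathbb C^\ell=\mathbb R^{2\ell}.$$
The matrix with rows $g_a$ has expected operator norm at most $\sqrt\ell+\sqrt d\le2\sqrt\ell$. Hence $\psi$ is 3-Lipschitz with probability at least $1/3$.

The distance $\|\psi(u)-\psi(u')\|$ depends only on $z=u-u'$. For $\|z\|\ge1$, the density of $\langle g_a,z\rangle$ modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}$. Therefore $\Pr(|e^{\mathrm i\langle g_a,z\rangle}-1|\le3w)\le6w$.

If the distance is at most $2w$, then at least half of these $\ell$ events occur. This has probability at most $(24w)^{\ell/2}\le w^{\ell/4}\le\Lambda^{-3d}$.

The annulus $1\le\|z\|\le\Lambda$ has a $(w/3)$-net of size at most $(1+6\Lambda/w)^d\le\Lambda^{2d}$. By a union bound, we may fix a 3-Lipschitz $\psi$ such that
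$$\|\psi(u)-\psi(u')\|\ge w\quad\text{whenever }1\le\|u-u'\|\le\Lambda.$$

**All scales.** Define a continuous map of width $4\ell$ by
$$f(u)=\Big[\sum_{j\ge0\text{ even}}w^j\psi(\Lambda^ju);\ \sum_{j\ge0\text{ odd}}w^j\psi(\Lambda^ju)\Big].$$
For $0<\|u-u'\|\le1$, define the *index* $\nu\ge0$ by $\Lambda^\nu\|u-u'\|\in[1,\Lambda)$. The terms of $f(u)-f(u')$ satisfy the following bounds:

- Term $\nu$ has norm at least $w^{\nu+1}$, and each term $j$ has norm at most $2w^j$.
- The terms $j\ge\nu+2$ have total norm at most $3w^{\nu+2}$.
- The terms $j\le\nu-2$ have total norm at most $\sum_{a\ge2}3w^{\nu-a}\Lambda^{1-a}\le4w^{\nu+3}$.

The terms $\nu\pm1$ lie in the other half of the vector from term $\nu$. Consequently,
$$\tfrac12w^{\nu+1}\le\|f(u)-f(u')\|\le3w^{\nu-1}.$$

**The margin.** Given distinct inputs, let $\nu$ be the index of their largest view difference, and put $B=3w^{\nu-1}$. Every block of $v=F(x)-F(x')$ has norm at most $B$.

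At least $r$ responding views have differences within a factor $\kappa\le\Lambda$ of the largest. Their indices are at most $\nu+1$, so their blocks have norm at least $w^3B/6$. The margin is therefore at least $B(rw^3/6-2q)=qB$.

Since $\log(1/w)\ge\frac16\log(r/q)$, the width is as claimed.

*Proof of (b).* By volume, a ball of diameter one contains a $1/\kappa$-separated set of size $n_0\ge(\kappa/2)^d$. Put $N=\lfloor n_0^{2k/3}\rfloor$, so that $\log N\ge kd(\log\kappa)/6$.

The data set of Theorem 1 uses at most $n_0$ symbols. Identify them with points of the separated set. Among any $k$ views, two distinct inputs then differ in some view by at least $1/\kappa$, and no view differs by more than one. The data set is thus $(k,\kappa)$-determined, and Theorem 1(a) gives the bound. □

### A.6 Proof of Theorem 4

*Proof.* Apply Theorem 1 with $M-1$ agents, $k=2$ and a sequence $N_j\to\infty$. This gives data sets $X_j\subseteq[n_j]^{M-1}$.

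Choose $|X_j|$ nodes in the interval $(\frac1{j+1},\frac1j)$. Let $P_j:\mathbb R\to\mathbb R^{M-1}$ be smooth, compactly supported in that interval, and map the nodes bijectively onto $X_j$. Choose $\lambda_j>0$ decreasing so fast that $P=\sum_j\lambda_jP_j$ is smooth and $n_{j+1}\lambda_{j+1}<\lambda_j$.

Let $Z$ consist of $0$ and all the nodes. This set is closed, so it is the zero set of a smooth function $\Pi$. Define
$$\gamma_i(t)=[P(t)]_i+\Pi(t)(a_i+a_i't)\quad(i<M),\qquad\gamma_M(t)=t.$$
The last coordinate makes $\gamma$ an embedding. Two distinct parameters in $Z$ give inputs that agree in at most one view.

Now consider the open set of pairs $t\ne t'$ with $\Pi(t)\ne0$. The gradient of $\gamma_i(t)-\gamma_i(t')$ with respect to $(a_i,a_i')$ is
$$\big(\Pi(t)-\Pi(t'),\ t\Pi(t)-t'\Pi(t')\big)\ne0.$$
Agreement in three specified views among the first $M-1$ therefore defines a submanifold of codimension three in the variables $(t,t',a,a')$. Its projection to the coefficients $(a,a')$ has measure zero. Choosing coefficients outside these finitely many null sets makes the curve 3-determined.

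Suppose that extractors of width $b$ are $(M,2)$-certified on the curve. Taking $S=\{i,M\}$ shows that
$$D_i<\sum_{j<M,\ j\ne i}D_j$$
for every $i<M$ and every pair of distinct inputs. Hence the maps $\sigma\mapsto f_i(\lambda_j\sigma)$ are $(M-1,1)$-certified on $X_j$, for every $j$. This contradicts Theorem 1(a) once $N_j$ is large enough. □

### A.7 Proof of Theorem 5

*Proof.* Suppose that the prediction at $x$ is certified, and let $x'$ have the other label. Since $A(F(x'))$ is classified correctly, it lies at distance greater than $\Delta$ from $A(F(x))$. By (H2), their difference has margin greater than $2\delta$.

The margin is 1-Lipschitz with respect to the norm $\sum_i\|v_i\|$. By (H1), the margin of $F(x)-F(x')$ is therefore positive. □

### A.8 Proof of Theorem 6

*Proof.* Suppose that certified extractors of width $b$ exist. For the group $G_a$, put
$$d_a(u,u')=\sum_{i\in G_a}\|f_i(u)-f_i(u')\|.$$
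Fix two distinct inputs and evaluate each $d_a$ on their views. Let $S$ consist of $G_1$ and the agent of $G_2$ with the largest distance. A positive margin gives $d_1-d_2/3<d_3+d_4$. Adding the same inequality with groups 1 and 2 exchanged gives
$$d_1+d_2<3(d_3+d_4).$$
This holds for every ordering of the groups. So if one group has equal views, then the other three distances are positive and within a factor 3 of each other.

Put $\theta(s)=d_3(0,s)$. Let $|x|\le1/2$ and $0<s\le1/2$. Two pairs of inputs give the following comparisons:

- The pair $(x,-x),(x+s,-x)$ shows that $d_1(x,x+s)$ is within a factor 3 of $\theta(s)$, and that $\theta(s)>0$.
- The pair $(x,0),(x+s,0)$ then shows that $d_4(x,x+s)$ is within a factor 9 of $\theta(s)$.

Next let $s\le1/8$ and $0\le y\le1/4$, and use the pair $(-y,y),(-y,y+s)$. Its first views agree and its third views are $0$ and $s$. Its fourth views lie in $[-1/2,0]$ and differ by $s'=(y+s)^3-y^3$. Thus $\theta(s')$ is within a factor 27 of $\theta(s)$. As $y$ varies, $s'$ takes every value in $[s^3,3s/16]$, which contains $[s^3,s^2]$.

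By induction on $j$, the function $\theta$ is within a factor $27^j$ of $\theta(1/8)$ throughout $[8^{-3^j},8^{-2^j}]$.

Consider the multiples of $8^{-3^j}$ in $[0,8^{-2^j}]$. There are more than $8^{3^j-2^j}$ of them, and their pairwise $d_1$-distances are within a factor $9\cdot729^j$ of each other. These are distances in a normed space of dimension $3b$, so the volume bound gives
$$8^{3^j-2^j}\le(1+18\cdot729^j)^{3b}.$$
This fails for large $j$. □
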